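# Angles between invariant subspaces in non-Hermitian random matrix ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We divide the eigenvectors of an $N\times N$ complex Ginibre matrix into two sets by independent tosses of a fair coin, and compare the two invariant subspaces that they span. For a Hermitian matrix these would be orthogonal. We prove that here they almost coincide, and we find exactly how far the coincidence goes. The squared Hilbert–Schmidt distance between their orthogonal projectors has mean at least $N/[4+2\log(N+1)]$ for every $N$, and is asymptotic in probability to $2N/\log N$. The number of principal angles exceeding a fixed $\theta\in(0,\pi/2)$ is asymptotic in probability to $(N/\log N)\log\cot(\theta/2)$. This is Dorokhov's law for transmission through a diffusive wire, with $\log N$ in the role of length. The same results hold in the complex elliptic ensemble at every fixed $|\tau|<1$.

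---

Many applications of a matrix involve the subspace spanned by a large number of its eigenvectors, such as a set of occupied states, retained modes or unstable directions. For a Hermitian matrix the geometry of these invariant subspaces is simple, because disjoint sets of eigenvalues give orthogonal subspaces. For a non-Hermitian matrix it depends on correlations among all the eigenvectors involved.

The study of such correlations in random matrices began with Chalker and Mehlig [1], who calculated mean overlaps and found strong correlations between eigenvectors with nearby eigenvalues. Later work has determined the distribution of diagonal overlaps [2,3], the angle between two eigenvectors [2,4], overlaps conditioned on several eigenvalues [5], and correlations of any fixed number of eigenvectors at macroscopic separation [6]. For the operator obtained at $N=\infty$, Dykema and Haagerup constructed the invariant subspaces belonging to regions of the plane [7]. Dykema and Krishnaswamy-Usha showed that the smallest angle between the subspaces of a region and of its complement can be made arbitrarily small [8].

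These results concern correlations of fixed order, or a single extreme angle. Here we ask how closely the correlations of Ref. [1] can align two subspaces, each spanned by a positive fraction of the eigenvectors. For randomly selected eigenvectors we prove a lower bound on the distance between the subspaces, show that its order is attained, and obtain the limiting distribution of the angles responsible. We know of no earlier determination of either the order or the distribution.

Let $J$ be drawn from Ginibre's ensemble [9] of complex $N\times N$ matrices,
$$P(J)\propto\exp(-N\operatorname{Tr}JJ^\dagger).\tag{1}$$
Its eigenvalues are almost surely distinct, and we use them to label the eigenvectors. We take $|R_\alpha\rangle$ of unit length and $\langle L_\alpha|R_\beta\rangle=\delta_{\alpha\beta}$, and write $O_{\alpha\beta}=\langle L_\alpha|L_\beta\rangle\langle R_\beta|R_\alpha\rangle$. Averages are denoted by $\langle\cdots\rangle$.

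For a set $A$ of eigenvalues, let $V_A$ be the span of its right eigenvectors and $P_A$ the *orthogonal* projector onto $V_A$. The principal angles $\theta_i\in[0,\pi/2]$ between $V_A$ and $V_B$ have as cosines the $\min(|A|,|B|)$ largest singular values of $P_AP_B$. Apart from zeros, the eigenvalues of $P_A-P_B$ are $\pm\sin\theta_i$, together with $\big||A|-|B|\big|$ eigenvalues of modulus one.

Fix $0<p\le\frac12$ and a real number $h$, and put $\Delta=h/\log N$. Each eigenvalue is assigned independently of the others and of $J$. It goes into $A$ alone with probability $p+\Delta/2$, into $B$ alone with probability $p-\Delta/2$, and otherwise into both or neither. With $h=0$, complementary halves correspond to $p=\frac12$, and two independent subsets of density $s$ correspond to $p=s(1-s)$.

We prove three statements. For $h=0$ and every $N$,
$$\big\langle\operatorname{Tr}(P_A-P_B)^2\big\rangle\ \ge\ \frac{pN}{2+\log(1+2pN)}.\tag{2}$$
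For every fixed $h$, as $N\to\infty$,
$$\operatorname{Tr}(P_A-P_B)^2=\frac N{\log N}\Big[h\coth\frac h2+o(1)\Big],\tag{3}$$
where $h\coth(h/2)$ means $2$ at $h=0$. For $h=0$ and every fixed $\theta\in(0,\pi/2)$,
$$\#\{i:\theta_i\ge\theta\}=\frac N{\log N}\Big[\log\cot\frac\theta2+o(1)\Big].\tag{4}$$
The terms $o(1)$ tend to zero in probability, and the one in Eq. (3) has mean modulus $O((\log N)^{-2/5})$. We describe some consequences before giving the proofs.

Consider first complementary halves. For a Hermitian matrix $\operatorname{Tr}(P_A-P_B)^2=N$, and for spans of independent isotropic vectors it is close to $N/2$. In Ginibre's ensemble it is only $2N/\log N$ to leading order. The two subspaces intersect only in zero and together span $\mathbb C^N$, yet all but a vanishing fraction of the angles between them tend to zero. Equation (2) shows that this alignment cannot improve faster than logarithmically in $N$.

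Second, the limits do not depend on $p$. Take a random half of the eigenvectors and reverse each decision independently with probability $0.01$. To leading order, the span moves as far as it does when every decision is reversed.

Third, Eq. (3) is equivalent to
$$\operatorname{Tr}(1-P_A)P_B=\frac N{\log N}\Big[\frac h{e^h-1}+o(1)\Big].\tag{5}$$
The left side vanishes exactly when $V_B\subset V_A$. A surplus of eigenvectors therefore brings about approximate containment on the scale $N/\log N$, even when $A$ and $B$ are disjoint.

Finally, put $\mathcal T=\sin^2\theta$. By Eq. (4), these numbers have density
$$\frac N{\log N}\,\frac1{2\mathcal T\sqrt{1-\mathcal T}}.$$
This is Dorokhov's bimodal density of transmission eigenvalues in a diffusive wire of conductance $N/\log N$ [10]. In the proof, each doubling of scale in the complex plane adds the same resistance. The generating function we use, and the continuum form of its evolution equation, are borrowed from the theory of such wires [11].

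The rest of the paper contains the proofs. After some preliminaries we establish Eq. (2), which is also an input to the other results. We then divide the spectrum into tiles and trap both subspaces, within each tile, between two auxiliary invariant subspaces of nearly equal dimension. The few directions left free interact weakly, so that second-order perturbation theory gives a closed equation for the change of scale.

Multiply $J$ by $\sqrt N$. For a finite set $\Lambda\subset\mathbb C$, let $T_\Lambda$ be upper triangular, with the points of $\Lambda$ on its diagonal and independent standard complex Gaussians above it. Given that $\sqrt NJ$ has spectrum $\Lambda$, its Schur form is distributed as $T_\Lambda$ [1,2]. As in Ref. [7], we allow arbitrary diagonals.

Up to unitary equivalence, the distribution of $T_\Lambda$ does not depend on the order of the diagonal. Indeed, two adjacent diagonal entries can be exchanged by a unitary that depends only on their $2\times2$ block and preserves its off-diagonal entry. The other entries of those rows and columns are rotated, and remain independent standard Gaussians. Ordering a set $S$ first and a set $\Lambda'$ next gives the following *deletion rule*.

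> If $S,\Lambda'\subset\Lambda$ are disjoint, the subspaces $V_{S\cup X}\ominus V_S$, for $X\subset\Lambda'$, are jointly distributed, up to a unitary map, as the subspaces $V_X$ of $T_{\Lambda'}$.

Here $\ominus$ denotes the orthogonal complement of one subspace in another. We may thus discard the eigenvalues lying in both or neither of $A$ and $B$. We may also adjoin auxiliary eigenvalues wherever we wish.

Write $w_{\alpha\beta}=|\alpha-\beta|^{-2}$, and let $g,g_\beta$ be independent standard complex Gaussians. For $\alpha\notin X$,
$$\operatorname{dist}(R_\alpha,V_X)^{-2}\ \overset{d}{=}\ \prod_{\beta\in X}\big(1+|g_\beta|^2w_{\alpha\beta}\big).\tag{6}$$
The left side is the diagonal overlap in $T_{X\cup\{\alpha\}}$, so this is Theorem 2.2 of Ref. [2]. We also need the sum rule $\sum_\beta O_{\alpha\beta}=1$ and the off-diagonal formula of Ref. [1] at fixed spectrum:
$$\langle O_{\alpha\beta}\rangle=-w_{\alpha\beta}\prod_{\gamma\in\Lambda\setminus\{\alpha,\beta\}}\Big(1+\frac1{(\alpha-\gamma)(\bar\beta-\bar\gamma)}\Big),\qquad\alpha\ne\beta.\tag{7}$$

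The spectrum of $\sqrt NJ$ is a determinantal process with Hermitian kernel and intensity at most $1/\pi$. We use the following facts about determinantal processes with Hermitian kernel and intensity $\rho$.

(a) Independent thinning multiplies the kernel by the retention probability.

(b) The $k$-point functions are at most $\prod_i\rho(z_i)$, by Hadamard's inequality. For compactly supported $f$ with $-1\le f\le0$, the Fredholm determinant formula gives $\langle\prod_\alpha(1+f(\alpha))\rangle\le\exp\int f\rho$.

(c) Suppose the mean number of points is $\bar n<\infty$, and a real function $F$ changes by at most one when a point is added. Then $|F-\langle F\rangle|\ge t$ has probability at most $5\exp[-t^2/(16(t+2\bar n))]$ [12].

(d) If two locally trace-class kernels satisfy $0\le\mathcal K_1\le\mathcal K_2\le1$ as operators, the first process can be realised as a subset of the second [13].

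We now prove the lower bound. Condition on $\Lambda=A\cup B$, with $n$ points. When $\Delta=0$, $A$ is a uniformly random subset of $\Lambda$ and $B$ is its complement. Define
$$\Pi_\alpha=P_{A\cup\{\alpha\}}-P_{A\setminus\{\alpha\}},\qquad \Xi=\sum_{\alpha\in B}\Pi_\alpha-\sum_{\alpha\in A}\Pi_\alpha .$$
Each $\Pi_\alpha$ is a projector of rank one that does not depend on the assignment of $\alpha$. We have $\operatorname{Tr}\Xi P_A=-|A|$. Averaging the contribution of $\alpha$ to $\operatorname{Tr}\Xi P_B$ over that assignment gives $\frac12\operatorname{Tr}\Pi_\alpha(P_{B\cup\{\alpha\}}-P_{B\setminus\{\alpha\}})\ge0$. Hence
$$\langle\operatorname{Tr}\Xi(P_B-P_A)\rangle\ge n/2.$$

If $\alpha$ and $\beta$ belong to different sets, then $\Pi_\alpha\Pi_\beta=0$. Otherwise both projectors act in the plane $V_{A\cup\{\alpha,\beta\}}\ominus V_{A\setminus\{\alpha,\beta\}}$. They project either onto its two eigenvectors or onto the lines orthogonal to them. By the deletion rule and Eq. (6), $\operatorname{Tr}\Pi_\alpha\Pi_\beta$ is then distributed as $|g|^2/(|g|^2+|\alpha-\beta|^2)$. Jensen's inequality gives
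$$\langle\operatorname{Tr}\Xi^2\rangle\le n+\frac12\sum_{\alpha\ne\beta}\frac1{1+|\alpha-\beta|^2}.$$

Now let $\Lambda$ be determinantal, with $\rho\le1/\pi$ and mean size $\bar n$. The integral $\int\rho(z)(1+|z-\alpha|^2)^{-1}d^2z$ is largest when $\rho$ fills a disc centred at $\alpha$, so it is at most $\log(1+\bar n)$. Fact (b) and the Cauchy–Schwarz inequality yield
$$\big\langle\operatorname{Tr}(P_A-P_B)^2\big\rangle\ge\frac{\bar n}{4+2\log(1+\bar n)}.\tag{8}$$
Setting $\bar n=2pN$ proves Eq. (2).

For the asymptotic results we use a generating function. Let $\mathcal A,\mathcal B$ be subspaces of a finite-dimensional inner product space $\mathcal H$, with dimensions $a,b$. For complex $|y|\le\frac14$, put $x=\tanh y$, so that $|x|<\frac13$, and define
$$\begin{aligned}\Phi(\mathcal A,\mathcal B)&=\tfrac12\operatorname{Tr}\log\big[1+\sinh^2y\,(P_{\mathcal A}-P_{\mathcal B})^2\big]\\&=\sum_i\log(1-x^2\cos^2\theta_i)+(a+b)\log\cosh y.\end{aligned}\tag{9}$$
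By Lidskii's inequality, changing either projector changes $\Phi$ by at most the trace norm $\|\cdot\|_1$ of the change. In particular, adding one dimension to either subspace changes $\Phi$ by at most one.

We need the dependence of $\Phi$ on the inner product. Let $\Phi[G]$ be its value for the inner product $u^\dagger Gv$, where $G=1+\mathcal E>0$, and set
$$\chi(\mathcal E)=\operatorname{Tr}\min(|\mathcal E|^3,\mathcal E^2).$$
Let $\iota$ be the inclusion of $\mathcal A\oplus\mathcal B$ in $\mathcal H\oplus\mathcal H=\mathcal H\otimes\mathbb C^2$. Let $G$ and $\mathcal E$ act on the first factor, and $\sigma=\begin{pmatrix}1&x\\x&1\end{pmatrix}$ on the second. Then $K_x=\iota(\iota^\dagger\sigma\iota)^{-1}\iota^\dagger\sigma$ has trace $a+b$ and norm at most $2$. We claim that
$$\Phi[1+\mathcal E]=\Phi[1]+\Big[\operatorname{Tr}K\mathcal E-\tfrac12\operatorname{Tr}(K\mathcal E)^2\Big]_{K=K_0}^{K=K_x}+O(\chi(\mathcal E)),\tag{10}$$
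with an absolute constant in the error term.

Taking a Schur complement shows that
$$e^{\Phi[G]}=(\cosh y)^{a+b}\,\frac{\det(\iota^\dagger\sigma G\iota)}{\det(\iota^\dagger G\iota)}=e^{\Phi[1]}\,\frac{\det(1+K_x\mathcal E)}{\det(1+K_0\mathcal E)}.$$
If $\|\mathcal E\|\le\frac14$, expanding the logarithms proves the claim. In general, write $\mathcal E=\mathcal E'+\mathcal E''$, where $\mathcal E''$ carries the eigenvalues of modulus greater than $\frac14$. Its rank, its trace norm and $\operatorname{Tr}\mathcal E''^2$ are all $O(\chi)$. The inner products $1+\mathcal E$ and $1+\mathcal E'$ agree on $\ker\mathcal E''$. Intersecting both subspaces with this kernel gives $\Phi[1+\mathcal E]=\Phi[1+\mathcal E']+O(\chi)$. Expand in $\mathcal E'$, and then restore $\mathcal E$ in the two explicit terms at a further cost $O(\chi)$. This proves Eq. (10).

Until the last step we replace the spectrum by the infinite Ginibre process $\mathcal X$. Its kernel is the projector in $L^2(\mathbb C)$ onto the functions $f(z)e^{-|z|^2/2}$ with $f$ entire. It is translation invariant and has intensity $1/\pi$. Assign its points to $A$ and $B$ as before. The points in a square of side $D$ define a triangular matrix, two invariant subspaces and a value of $\Phi$. Averaging over the points, the assignments and the matrix, put
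$$\phi_D(y)=\frac{\pi}{D^2}\langle\Phi\rangle .$$

For large $D$, divide the square into $M^2$ tiles of side $r$, with $M$ even and
$$\ell=\log D^2,\qquad M\asymp\ell^5,\qquad r=D/M,\qquad\epsilon=90\,\frac{\log\ell}{\ell}.\tag{11}$$
We only use $D=O(\sqrt N)$, so $\Delta=O(1/\ell)$. Constants may depend on the fixed parameters, but not on $D$ or $N$. We write $O_1(t)$ for a random error whose mean modulus is $O(t)$.

Let $A_j,B_j$ be the points of $A,B$ in tile $j$, and let $d_{jk}$ be the distance between tile centres. By the grid of density $\kappa$ in a tile we mean the centres of its subdivision into $\lfloor r\sqrt\kappa\rfloor^2$ equal squares. Adjoin two sets of auxiliary eigenvalues: the grid $S_j$ of density $p/\pi-2\epsilon$, and the grid $\Gamma_j$ of density $4\epsilon$. Translate all the $\Gamma_j$ by one arbitrarily small amount to avoid the $S_j$.

To measure the failure of an inclusion $\mathcal V\subset\mathcal U$, let $\delta(\mathcal U,\mathcal V)=\|(1-P_{\mathcal U})P_{\mathcal V}\|_1$. Then
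$$\begin{aligned}\delta(\mathcal U,\mathcal W)&\le\delta(\mathcal U,\mathcal V)+\delta(\mathcal V,\mathcal W),\\ \|P_{\mathcal U}-P_{\mathcal V}\|_1&=2\delta(\mathcal U,\mathcal V)+\dim\mathcal U-\dim\mathcal V.\end{aligned}\tag{12}$$
The first line follows by inserting $P_{\mathcal V}+(1-P_{\mathcal V})$, and the second by expressing both sides through principal angles. The trapping estimate is
$$\delta(V_{A_j},V_{S_j})+\delta(V_{S_j\cup\Gamma_j},V_{A_j})=O_1(r^2\ell^{-15}),\tag{13}$$
and likewise for $B_j$.

To prove it, let $(X,Y)$ be $(A_j,S_j)$ or $(S_j\cup\Gamma_j,A_j)$. In both cases the densities satisfy $\kappa_X-\kappa_Y\ge\epsilon$. For $\beta\in Y$, let $\xi_\beta$ and $\eta_\beta$ be the distances from $R_\beta$ to $V_X$ and to $V_{Y\setminus\{\beta\}}$. The basis of $V_Y$ dual to the $R_\beta$ has norms $1/\eta_\beta$. Expanding $P_Y$ in these two bases gives $\delta(V_X,V_Y)\le\sum_\beta\xi_\beta/\eta_\beta$. Removing a point from $Y$ costs at most one and can only increase the remaining $\eta_\beta$. Thus, for any $t_\beta>0$,
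$$\delta(V_X,V_Y)\le\sum_{\beta\in Y}\min\Big(1,\frac{\xi_\beta}{\eta_\beta}\Big)\le\sum_{\beta\in Y}\Big(t_\beta\xi_\beta+\frac1{t_\beta\eta_\beta}\Big).\tag{14}$$

Set $f_\pm(w)=\langle(1+|g|^2w)^{\pm1/2}\rangle-1$. By Eq. (6), the matrix averages of $\xi_\beta$ and $1/\eta_\beta$ are
$$\prod_{\alpha\in X}\big(1+f_-(w_{\alpha\beta})\big)\quad\text{and}\quad\prod_{\alpha\in Y\setminus\{\beta\}}\big(1+f_+(w_{\alpha\beta})\big).$$
Here $-1\le f_-\le0\le f_+\le\sqrt w$ and $f_\pm=\pm w/2+O(w^2)$.

Let $u(\beta)$ be the integral of $|z-\beta|^{-2}$ over the part of the tile where $|z-\beta|\ge1$. The tile contains a quarter disc of radius $r/2$ about $\beta$, so $u\ge\frac\pi2\log(r/2)\ge\frac23\ell$. The integral of $f_\pm(|z-\beta|^{-2})$ over the tile is $\pm u/2+O(1)$. Comparing sums with integrals, its sum over a grid of density $\kappa\le1$ is at most $\pm\kappa u/2+O(1)$. For $f_+$ this is needed only when $\beta$ is a grid point, omitted from the sum.

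For products over $A_j$ we use (a) and (b). When $\beta$ is itself summed over $A_j$, we expand the product of the factors $1+f_+$ and bound each correlation function by the product of intensities. With $t_\beta=\exp[(\kappa_X+\kappa_Y)u(\beta)/4]$, both sums in Eq. (14) then have mean
$$O\big(r^2e^{-\epsilon\min u/4}\big)=O\big(r^2e^{-\epsilon\ell/6}\big).$$
This is Eq. (13).

Next we show that the directions left free in different tiles are nearly orthogonal. Work in one triangular matrix containing all the points introduced so far. Put
$$S=\bigcup_jS_j,\qquad W_j=V_{S\cup\Gamma_j}\ominus V_S.$$
For a set $I$ of tiles, let $1+\mathcal E_I$ be the Gram operator of the injective map that adds the components of $\bigoplus_{j\in I}W_j$. The diagonal blocks of $\mathcal E_I$ vanish. Writing $\omega_{jk}=\epsilon^2r^4/d_{jk}^2$ and $\Omega_I=\sum_{j<k\text{ in }I}\omega_{jk}$, we have
$$\operatorname{Tr}\mathcal E_I^2=O_1(\Omega_I),\qquad\chi(\mathcal E_I)=O_1\big(\sqrt{\epsilon\log M}\;\Omega_I\big).\tag{15}$$

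For the proof, the deletion rule lets us take $W_j=V_{\Gamma_j}$ in $T_\Gamma$, where $\Gamma=\bigcup_{j\in I}\Gamma_j$. Let $\sum'$ run over ordered pairs of points of $\Gamma$ in different tiles. The determinant of $1+\mathcal E_I$ is the Gram determinant of all the eigenvectors, divided by those of the separate tiles. Each Gram determinant is a product of successive squared distances, so Eq. (6) gives
$$\tfrac12{\sum}'(w_{\alpha\beta}-w_{\alpha\beta}^2)\le-\langle\log\det(1+\mathcal E_I)\rangle\le\tfrac12{\sum}'w_{\alpha\beta}.\tag{16}$$
Apply the upper bound to each pair of tiles and use $\cos^2\theta\le-\log\sin^2\theta$. This gives $\langle\operatorname{Tr}\mathcal E_I^2\rangle\le\sum'w_{\alpha\beta}$.

The components of the inverse of the addition map are the spectral projectors $\sum_{\alpha\in\Gamma_j}|R_\alpha\rangle\langle L_\alpha|$. By the sum rule, therefore,
$$\operatorname{Tr}(1+\mathcal E_I)^{-1}=|\Gamma|-{\sum}'O_{\alpha\beta}.$$
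Equation (7) gives $|\langle O_{\alpha\beta}\rangle|\le w_{\alpha\beta}e^{s_{\alpha\beta}}$, where, since $\Gamma$ is part of a lattice of density about $4\epsilon$,
$$s_{\alpha\beta}=\sum_{\gamma\ne\alpha,\beta}\frac1{|\alpha-\gamma||\beta-\gamma|}\le C\epsilon\log\frac{4D}{|\alpha-\beta|}.$$

These three estimates can be combined so that their leading terms cancel. For $t>-1$, let
$$\psi(t)=\frac1{1+t}-1-2t+3\log(1+t)+\frac{t^2}2=\int_0^t\frac{v^3\,dv}{(1+v)^2}\ \ge\ \frac{\min(t^4,t^2)}{16}.$$
Since $\operatorname{Tr}\mathcal E_I=0$,
$$\begin{aligned}\langle\operatorname{Tr}\psi(\mathcal E_I)\rangle&\le{\sum}'w_{\alpha\beta}\big(e^{s_{\alpha\beta}}-1+\tfrac32w_{\alpha\beta}\big)\\&\le C\epsilon\log M\,{\sum}'w_{\alpha\beta}\Big(1+\sqrt{r/|\alpha-\beta|}\Big).\end{aligned}$$
We have used $w_{\alpha\beta}=O(\epsilon)$ and $\epsilon\log M\to0$. Tiles $j,k$ contribute $O(\omega_{jk})$ to the last sum. For tiles that touch, this follows by summing over dyadic distances $t$, since $O(\epsilon^2rt^3)$ pairs lie within distance $t$. For other tiles it is immediate. The first part of Eq. (15) follows. The second follows from $\chi(\mathcal E)\le4[\operatorname{Tr}\mathcal E^2\,\operatorname{Tr}\psi(\mathcal E)]^{1/2}$.

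We can now expand $\Phi$ in single tiles and pairs. Let $A(I)$ be obtained from $S$ by replacing $S_j$ with $A_j$ for every $j\in I$, and define $B(I)$ similarly. Put $\Phi_I=\Phi(V_{A(I)},V_{B(I)})$. By the deletion rule, $\Phi_I$ is distributed as the generating function of the original points in the tiles $I$. With $\Psi_{jk}=\Phi_{\{j,k\}}-\Phi_{\{j\}}-\Phi_{\{k\}}$, we shall show that
$$\Phi_I=\sum_{j\in I}\Phi_{\{j\}}+\sum_{j<k\text{ in }I}\Psi_{jk}+O_1(D^2\ell^{-12/5}),\qquad\Psi_{jk}=O_1(\omega_{jk}).\tag{17}$$

By Eq. (13) and the deletion rule, $P=P_{A(\{j\})}$ satisfies
$$\|(1-P)P_S\|_1+\|(1-P_S-P_{W_j})P\|_1=O_1(r^2\ell^{-15}).$$
It therefore differs from $P_S+P_{W_j}PP_{W_j}$ by the same order in trace norm. Round the eigenvalues of $P_{W_j}PP_{W_j}$ to $0$ or $1$, which by Lidskii's inequality again costs the same order. We obtain a subspace $\mathcal A_j\subset W_j$ with
$$\|P_{A(\{j\})}-P_S-P_{\mathcal A_j}\|_1=O_1(r^2\ell^{-15}).\tag{18}$$

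Let $\mathcal A_I=\sum_{j\in I}\mathcal A_j$. Replacing one tile at a time and using Eqs. (12), (13) and (18), both $\delta(V_{A(I)},V_S)$ and $\delta(V_{A(I)},\mathcal A_j)$, for $j\in I$, are $O_1(|I|r^2\ell^{-15})$. The operator $\sum_{j\in I}P_{\mathcal A_j}$ has range $\mathcal A_I$. Its nonzero eigenvalues are those of a compression of $1+\mathcal E_I$, so at most $8\chi(\mathcal E_I)$ of them lie below $\frac12$. Consequently
$$\delta(V_{A(I)},\mathcal A_I)\le2\sum_{j\in I}\delta(V_{A(I)},\mathcal A_j)+8\chi(\mathcal E_I).$$
Taking traces in Eq. (18) shows that $V_{A(I)}$ and $V_S\oplus\mathcal A_I$ differ in dimension by $O_1(|I|r^2\ell^{-15})$. Equations (12) and (15) now give
$$\|P_{A(I)}-P_S-P_{\mathcal A_I}\|_1=O_1(e_I),\qquad e_I=|I|^2r^2\ell^{-15}+\sqrt{\epsilon\log M}\;\Omega_I.$$

The same construction gives $\mathcal B_j$ and $\mathcal B_I$, so $\Phi_I=\Phi(\mathcal A_I,\mathcal B_I)+O_1(e_I)$. Apply Eq. (10) on $\bigoplus_{j\in I}W_j$. Since $K_x$ is block diagonal, the linear term vanishes and the quadratic term splits into pairs:
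$$\Phi_I=\sum_{j\in I}\Phi(\mathcal A_j,\mathcal B_j)+\sum_{j<k\text{ in }I}q_{jk}+O_1(e_I).$$
Here $q_{jk}$ does not depend on $I$, and is $O_1(\omega_{jk})$ by Eq. (15). The cases of one and two tiles give $\Psi_{jk}=q_{jk}+O_1(e_{\{j,k\}})$, and $e_{\{j,k\}}=O(\omega_{jk})$. As $\Omega_I=O(\epsilon^2D^2\log M)$, the total error on substituting these cases is
$$O_1\big(M^2D^2\ell^{-15}+D^2\epsilon^{5/2}\log^{3/2}M\big)=O_1(D^2\ell^{-12/5}).$$
This proves Eq. (17). It also gives
$$\phi_r=O(\epsilon),\qquad\phi_{D/2}=\phi_r+O(\epsilon^2\log M),\tag{19}$$
the first because $|\Phi(\mathcal A_j,\mathcal B_j)|\le\dim W_j\le4\epsilon r^2$.

For distant tiles the mean pair term can be calculated. If $d=d_{jk}\ge\ell r$ and $|y|\le\frac18$, then
$$\langle\Psi_{jk}\rangle=-\frac{r^4}{2\pi^2d^2}\big[(\phi_r')^2-\Delta^2\tanh^2y\big]+O(r^5/d^3),\tag{20}$$
$$\operatorname{Cov}(\Phi_{\{j\}},\Phi_{\{k\}})=O(r^6/d^2),\tag{21}$$
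where a prime now denotes $\partial/\partial y$.

Condition on the points and their assignments. Deleting the other tiles, and the $\Gamma$'s, leaves the matrix
$$\begin{pmatrix}T_j&H\\0&T_k\end{pmatrix}.$$
Its three blocks are independent, $H$ is standard Gaussian, and $T_j$ has spectrum $A_j\cup B_j\cup S_j$. Let $z_j,z_k$ be the tile centres. By (c) and the standard norm bound for Gaussian matrices, the blocks have dimension $O(r^2)$, and $T_j-z_j$, $T_k-z_k$ and $H$ have norm $O(r)$, outside an event of probability $O(e^{-cr^2})$. That event is negligible, since each quantity averaged below is bounded by a polynomial in the number of points and in $\|H\|$.

The solution of $ZT_k-T_jZ=H$ is $Z=H/(z_k-z_j)+O(r^2/d^2)$ in operator norm. The matrix $\begin{pmatrix}1&Z\\0&1\end{pmatrix}$ carries the invariant subspaces of $T_j\oplus T_k$ to those we require. We may therefore use Eq. (10) with
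$$\mathcal E=\begin{pmatrix}0&Z\\Z^\dagger&Z^\dagger Z\end{pmatrix},\qquad\chi(\mathcal E)=O(r^5/d^3).$$

Let $F_j$ be the generating function of $(A_j,B_j)$ computed from $T_j$ alone. Equation (10) gives $\Phi_{\{j\}}=F_j+O(r^4/d^2)$, and the deletion rule shows that their conditional means are exactly equal. The same holds for $k$.

For $\Phi_{\{j,k\}}$, the zeroth-order term is $F_j+F_k$. Replacing $Z$ by $H/(z_k-z_j)$ in the other terms costs $O(r^5/d^3)$. The linear term then averages to zero, because $\langle H^\dagger H\rangle$ is a multiple of the identity and the blocks of $K_x$ and $K_0$ belonging to tile $k$ have equal traces. The quadratic term averages over $H$ to
$$-d^{-2}\big[\operatorname{tr}m_jm_k\big]_0^x+O(r^5/d^3),$$
where $m_j$ is the $2\times2$ matrix obtained by tracing the block of $K_x$ belonging to tile $j$ over its first factor.

For one tile, write $a=|A_j|$, $b=|B_j|$ and $t=\sum_i\cos^2\theta_i/(1-x^2\cos^2\theta_i)$. Inverting $\iota^\dagger\sigma\iota$ in bases of principal vectors gives
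$$m_j=\begin{pmatrix}a+x^2t&-xt\\-xt&b+x^2t\end{pmatrix}\sigma=\begin{pmatrix}a&\frac12[F_j'+x(a-b)]\\\frac12[F_j'-x(a-b)]&b\end{pmatrix},$$
since $F_j'=x(a+b)-2x(1-x^2)t$ by Eq. (9). The quadratic term is thus
$$-\frac1{2d^2}\Big[F_j'F_k'-x^2\big(|A_j|-|B_j|\big)\big(|A_k|-|B_k|\big)\Big].$$

Given the assigned points, $F_j$ and $F_k$ are independent. The conditional mean of $F_j$ changes by $O(1)$ when a point is added or reassigned. So does its derivative, by Cauchy's estimate, and so does $|A_j|-|B_j|$. Each therefore has variance $O(r^2)$, by (c) for the points and the Efron–Stein inequality for the assignments. Finally, $\langle F_j\rangle=r^2\phi_r/\pi$ and $\langle|A_j|-|B_j|\rangle=r^2\Delta/\pi$. Equations (20) and (21) follow.

We now compare the square with its four quarters. Average Eq. (17) for each and subtract. Only pairs of tiles in different quarters survive:
$$\frac{D^2}\pi(\phi_D-\phi_{D/2})=\sum_{\substack{j<k\\\text{different quarters}}}\langle\Psi_{jk}\rangle+O(D^2\ell^{-12/5}).$$
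There are $O(Dt^3/r^4)$ such pairs within distance $t$. Those with $d_{jk}<D/\ell$ thus have $\sum r^4/d_{jk}^2=O(D^2/\ell)$, and by Eq. (17) they contribute $O(\epsilon^2D^2/\ell)$. For the remaining pairs we use Eq. (20), whose errors add up to $O(D^2\ell^{-4})$.

To evaluate the main term, let $\mathcal I(D,t)$ be the integral of $|z-z'|^{-2}$ over pairs in the square with $|z-z'|>t$. Scaling gives $4\mathcal I(D/2,t)=\mathcal I(D,2t)$. The integral over ordered pairs in different quarters is therefore
$$\lim_{t\to0}\,[\mathcal I(D,t)-\mathcal I(D,2t)]=2\pi D^2\log2.$$
The remaining unordered pairs of tiles accordingly have $\sum r^4/d_{jk}^2=\pi D^2\log2+O(D^2/\ell)$. Using Eq. (19) to replace $\phi_r$ by $\phi_{D/2}$, we obtain the scaling equation
$$\phi_D=\phi_{D/2}-\frac{\log4}4\Big[(\phi_{D/2}')^2-\Delta^2\tanh^2y\Big]+O(\ell^{-12/5}),\tag{22}$$
uniformly for $|y|\le\frac18$.

To solve it, write $\phi_D=\sum_{k\ge1}a_ky^{2k}$ and take $D=2^n$. Each step increases $\ell$ by $\lambda=\log4$, and the first coefficient evolves as
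$$a_1\mapsto a_1-\lambda\big(a_1^2-\Delta^2/4\big)+O(\ell^{-12/5}).$$
At $\Delta=0$ this recursion would also allow $a_1=0$. The lower bound excludes that possibility: Eq. (8), with $\bar n=2pD^2/\pi$, gives $a_1\ge c/\ell$.

The bound persists for $\Delta\ne0$. Reassigning one point changes $\operatorname{Tr}(P_A-P_B)^2$ by at most two, so $a_1\ge c/\ell-|\Delta|/2$. Counting dimensions gives $a_1\ge|\Delta|/2$, and together these imply $a_1\ge c/(2\ell)$. Also $a_1=O(\epsilon)$ by Eq. (19). Hence the resistance $v=1/a_1$ evolves as
$$v\mapsto v+\lambda\big(1-\Delta^2v^2/4\big)+O(\ell^{-2/5}).$$

The function $(2/\Delta)\tanh(\Delta\ell/2)$, read as $\ell$ when $\Delta=0$, obeys the same recursion. Without its error term the map does not increase distances on $0\le v\le2/|\Delta|$. The two solutions thus differ by $O(\ell^{3/5})$, and
$$a_1=\frac\Delta2\coth\frac{\Delta\ell}2+O(\ell^{-7/5}).\tag{23}$$

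For $\Delta=0$ and $k\ge2$, Eq. (22) gives
$$a_k\mapsto(1-2k\lambda a_1)a_k-\lambda\!\!\sum_{\substack{i+j=k+1\\i,j\ge2}}\!\!ij\,a_ia_j+O(\ell^{-12/5}).$$
Suppose that $a_i=O(\ell^{-7/5})$ for $2\le i<k$. Since $\lambda a_1\sim1/n$, the new value has modulus at most $(1-3/n)|a_k|+O(n^{-12/5})$ for large $n$. Induction on $n$, and then on $k$, yields
$$a_k=O(\ell^{-7/5})\qquad(\Delta=0,\ k\ge2\text{ fixed}).\tag{24}$$

It remains to return to a finite matrix. This step applies equally to the elliptic ensemble [14], also considered in Ref. [1]:
$$P(J)\propto\exp\Big(-\frac N{1-\tau^2}\big[\operatorname{Tr}JJ^\dagger-\tau\operatorname{Re}\operatorname{Tr}J^2\big]\Big),\tag{25}$$
with $-1<\tau<1$ fixed. Equation (1) is the case $\tau=0$.

Multiply $J$ by $\sqrt{N/(1-\tau^2)}$. Since $\operatorname{Tr}J^2$ depends only on the spectrum, the Schur form at fixed spectrum is again $T_\Lambda$. The spectrum is determinantal, with kernel the projector onto the span of $z^ke^{\tau z^2/2-|z|^2/2}$, $0\le k<N$. This is dominated by the kernel of $\mathcal X$. Its intensity $\rho$ is therefore at most $1/\pi$, so Eq. (2) holds for every such $\tau$. By (d), the spectrum can be realised inside $\mathcal X$.

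In the original units put $Q(z)=(\operatorname{Re}z)^2/(1+\tau)^2+(\operatorname{Im}z)^2/(1-\tau)^2$. We have $\langle\operatorname{Tr}J^2\rangle=\tau N$ and $\langle\operatorname{Tr}JJ^\dagger\rangle=N$, of which the strictly triangular part contributes $(1-\tau^2)(N-1)/2$. It follows that $\langle\sum_\alpha Q(\alpha)\rangle=N/2+O(1)$.

After rescaling, the ellipse $Q\le1$ has area $\pi N$. Let $\rho_0$ equal $1/\pi$ inside it and zero outside. Then $\int Q\rho_0=N/2$, and since $\rho\le1/\pi$,
$$\int|Q-1|\,|\rho-\rho_0|=\int(Q-1)(\rho-\rho_0)=O(1).$$
Treating the region $|Q-1|\le N^{-1/2}$ separately gives $\int|\rho-\rho_0|=O(\sqrt N)$. The spectrum thus differs from the points of $\mathcal X$ in the ellipse by $O_1(\sqrt N)$ points.

Choose $r\asymp\sqrt N/\log^5N$ to be a power of two, and a square of side $D=Mr\asymp\sqrt N$ containing the ellipse. Let $I$ be the set of tiles inside the ellipse. Their points differ from the spectrum by $O_1(N\ell^{-5})$ points. Placing both configurations in one triangular matrix shows that their generating functions differ by the same order.

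By Eq. (21), together with the trivial bound $O(r^4)$ for tiles closer than $\ell r$, the variance of $\sum_{j\in I}\Phi_{\{j\}}$ is $O(r^4M^2\ell^2)=O(N^2\ell^{-8})$. Equation (17) now gives, for the subspaces of $J$,
$$\Phi(V_A,V_B)=N\phi_r(y)+O_1(N\ell^{-2}\log^3\ell),\tag{26}$$
uniformly for $|y|\le\frac18$. Cauchy's formula transfers this estimate to each Taylor coefficient. Since $\log r^2=\log N+O(\log\log N)$, the coefficient of $y^2$ and Eq. (23) prove Eq. (3), with the stated error.

For $h=0$, Eqs. (23), (24) and (26) show that $(\log N/N)\,\Phi$ tends to $y^2$ in probability, coefficient by coefficient. Now
$$y^2=\int_0^\infty\log\Big(1+\frac{\sinh^2y}{\cosh^2t}\Big)dt,$$
because the derivative of the right side is $\int_0^\infty[\tanh(t+y)-\tanh(t-y)]\,dt=2y$. Compare powers of $\sinh^2y$ with Eq. (9), substitute $\sin\theta=1/\cosh t$, and use $|A|-|B|=O_1(\sqrt N)$. For every $k\ge1$,
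$$\frac{\log N}N\sum_i\sin^{2k}\theta_i\ \longrightarrow\ \int_0^{\pi/2}\sin^{2k}\theta\,\frac{d\theta}{\sin\theta}$$
in probability.

Polynomials in $\sin^2\theta$ are dense in the continuous functions on $[0,\pi/2]$. The measure that places mass $(\log N/N)\sin^2\theta_i$ at each $\theta_i$ therefore converges weakly in probability to $\sin\theta\,d\theta$. Integrating $1/\sin^2$ against it over $[\theta,\pi/2]$ gives Eq. (4). This completes the proof of Eqs. (2)–(4) for both ensembles.

---

**References**

[1] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998).

[2] P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020); arXiv:1801.01219.

[3] Y. V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018). For a recent extension beyond Gaussian entries, see *The distribution of eigenvector overlaps for complex eigenvalues of real i.i.d. matrices*, arXiv:2612.25050.

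[4] F. Benaych-Georges and O. Zeitouni, *Eigenvectors of non normal random matrices*, Electron. Commun. Probab. **23** (2018).

[5] G. Akemann, R. Tribe, A. Tsareas and O. Zaboronski, arXiv:1903.09016.

[6] N. Crawford and R. Rosenthal, arXiv:1805.08993.

[7] K. Dykema and U. Haagerup, Amer. J. Math. **126**, 121 (2004); arXiv:math/0205077.

[8] K. Dykema and A. Krishnaswamy-Usha, *Angles between Haagerup–Schultz projections and spectrality of operators*, J. Funct. Anal. (2021); see also arXiv:2012.00903.

[9] J. Ginibre, J. Math. Phys. **6**, 440 (1965).

[10] O. N. Dorokhov, Solid State Commun. **51**, 381 (1984).

[11] P. A. Mello and J.-L. Pichard, Phys. Rev. B **40**, 5276 (1989); Yu. V. Nazarov, Phys. Rev. Lett. **73**, 134 (1994); C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[12] R. Pemantle and Y. Peres, Combin. Probab. Comput. **23**, 140 (2014).

[13] A. Goldman, Ann. Appl. Probab. **20**, 90 (2010); R. Lyons, *Determinantal probability: basic properties and conjectures*, Proc. ICM Seoul, Vol. IV (2014).

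[14] H.-J. Sommers, A. Crisanti, H. Sompolinsky and Y. Stein, Phys. Rev. Lett. **60**, 1895 (1988).
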